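# Spectral estimation on a cut sphere without a fiducial spectrum

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The minimum-variance quadratic estimator of a spherical power spectrum must be weighted by the inverse of the very covariance that is being sought. We show that, at high degrees, one realization of an isotropic Gaussian field supplies this weight, whatever the roughness or dynamic range of its spectrum. Data are required on the region of interest $R$ and on a margin of width $\delta$ around it.

Averaging the data over small rotations estimates the variances of all linear functionals on $R$ that annihilate the degrees below $n$, simultaneously, with relative error of order $(n\delta^3)^{-1/2}\log n$. The error is bounded by a random variable whose law does not involve the spectrum. For axisymmetric regions $\delta^3$ improves to $\delta^2$, and on an equatorial belt no estimator can better that rate by more than a factor $\sqrt{\log n}$.

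For a signal bandlimited to degree $L$ in known white noise, two linear fits then yield an unbinned spectral estimate. For every band power made up of degrees above $L^\gamma$, with $\gamma>3/4$ fixed, its error is asymptotically normal with a variance no greater than the Cramér–Rao bound of $R$. The margin shrinks as a small power of $L$, and the result is uniform over all spectra, all regions and all such band powers.

## 1 INTRODUCTION

Planetary gravity, magnetic and topographic fields are often analysed one province at a time, and cosmological maps are analysed outside a mask. In both settings the spectrum can span many orders of magnitude, so that strong degrees leak into weak ones. Dahlen & Simons (2008) compared the three standard responses: the periodogram (e.g., Hivon et al. 2002), the multitaper method (e.g., Wieczorek & Simons 2007) and maximum likelihood (Tegmark 1997; Bond et al. 1998). They listed among the drawbacks of the last that it needs a good first guess, a non-linear iteration and, on small regions, a binned model of the spectrum. The usual calculation of its variance, moreover, evaluates the weights at the true spectrum. Recent optimal estimators share this dependence on a fiducial model (Philcox 2023; Terawaki & Takada 2026).

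Existing guarantees restrict the spectrum. Efstathiou (2004) argued that the deconvolved periodogram is nearly optimal at high degree, using approximations suited to slowly varying spectra. The theorems of Baldi et al. (2009) and Durastanti et al. (2014) assume power-law behaviour. The closest rigorous work, by Marceca, Romero & Speckbacher (2026), finds minimax rates on a cut sphere over classes of moderately colored spectra. We know of no earlier guarantee of relative accuracy, or of Cramér–Rao variance, that is uniform over all spectra. In this paper we prove both at high degrees, allowing data from a margin around the region, as Dahlen & Simons did for their bandlimited tapers.

Our starting point is a spherical form of overlapped segment averaging (Welch 1967) and spatial smoothing (Shan et al. 1985). Averaging a sample covariance over an entire symmetry group is also well established (Shah & Chandrasekaran 2012; Thornton 2026). A mask leaves only a small part of the rotation group at our disposal. The new fact is that a small part is enough.

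## 2 PRELIMINARIES

### 2.1 Functions, operators and rotations

All functions on the unit sphere $\Omega$ are real. We write $H_l$ for the harmonics of degree $l$, $\mathsf P_l$ for the orthogonal projector onto $H_l$, and $H_{\le L}$, $H_{\ge n}$ for the closed sums of these spaces. A *region* $R$ is a compact set of positive area, and $R_t$ is the set of points within angular distance $t$ of it.

The operator norm is $\|\cdot\|$. The Hilbert–Schmidt inner product and norm are $\langle X,Y\rangle=\operatorname{tr}X^{\mathsf T}Y$ and $\|\cdot\|_F$. An operator *lives on* a closed subspace with projector $\Pi$ if $X=\Pi X\Pi$. The letter $c$ denotes positive absolute constants, which may change from line to line.

A rotation $\rho$ acts by $(\rho u)(\mathbf r)=u(\rho^{-1}\mathbf r)$. Its trace on $H_l$ is $\chi_l(\rho)$, and $d\rho$ is the Haar probability measure on $SO(3)$. Schur orthogonality states that, for $X$ of finite rank,

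$$\int(\operatorname{tr}X\rho)^2\,d\rho=\sum_l\frac{\|\mathsf P_lX\mathsf P_l\|_F^2}{2l+1}.\tag{1}$$

### 2.2 Signal, noise and data

The data are the sum of a signal and an independent noise, both zero-mean, Gaussian and isotropic. The total spectrum is $C_l=S_l+N_l$, and $C=\sum_lC_l\mathsf P_l$. A *test function* is a $u\in L^2(\Omega)$ with $C^{1/2}u\in L^2(\Omega)$. The integral of the data against $u$, and its covariance, can be written

$$d(u)=\langle z,C^{1/2}u\rangle,\qquad C(u,v)=\langle C^{1/2}u,C^{1/2}v\rangle,\tag{2}$$

where $z$ is unit white noise. The *data on* $B$ are the variables $d(u)$ with $u$ vanishing outside $B$. We denote by $\mathcal T_n(B)$ the test functions that vanish outside $B$ and lie in $H_{\ge n}$. Restricting attention to these removes the low degrees exactly, as in restricted maximum likelihood (Patterson & Thompson 1971).

For a symmetric Hilbert–Schmidt operator $V$, let $Q(V)=\langle V,zz^{\mathsf T}-I\rangle$ be the centred quadratic form in $z$. Then $\mathbb E\,Q(V)Q(V')=2\langle V,V'\rangle$.

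### 2.3 Two Gaussian inequalities

Let $U_k$ be symmetric matrices, $\gamma_k$ independent standard normal variables and $p$ an even integer. The non-commutative Khintchine inequality (Lust-Piquard & Pisier 1991; Buchholz 2001) gives

$$\mathbb E\operatorname{tr}\Big(\sum_k\gamma_kU_k\Big)^p\le p^{p/2}\operatorname{tr}\Big(\sum_kU_k^2\Big)^{p/2}.\tag{3}$$

The product formula for Wiener integrals (Nualart 2006, section 1.1) splits $Q(V)Q(V')$ into orthogonal terms of orders four, two and zero. If $\sum_j\langle V_j,V_j'\rangle=0$, it gives

$$\mathbb E\Big[\sum_jQ(V_j)Q(V_j')\Big]^2\le24\Big\|\sum_jV_j\otimes V_j'\Big\|_F^2+32\Big\|\sum_jV_jV_j'\Big\|_F^2.\tag{4}$$

## 3 STATEMENT OF THE PROBLEM

We are given one realization on a region $R$ and a narrow margin around it, with no information on the size or shape of the spectrum. We ask two questions.

1. Can the covariance on $R$ be estimated with small *relative* error in every direction? This is the accuracy needed to invert it.
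2. Can band powers be estimated with the variance available to an analyst who has been told the optimal weights?

## 4 WHOLE-SPHERE DATA

When $R=\Omega$ both answers are immediate. The estimate $\hat C_l=\|\mathsf P_ld\|^2/(2l+1)$ attains the Cramér–Rao bound, and it equals $C_l$ times a normalized chi-squared variable whose law does not depend on the spectrum. By Schur orthogonality, the associated covariance estimate is

$$\sum_l\hat C_l\langle\mathsf P_lu,\mathsf P_lv\rangle=\int d(\rho u)\,d(\rho v)\,d\rho.\tag{5}$$

On a cut sphere the left side is unavailable. The right side can be localized.

## 5 CUT-SPHERE DATA: THE ROTATION-SMOOTHED COVARIANCE

### 5.1 Available rotations

Fix $0<\delta\le1$. Let $\mathcal U$ be one of the following sets of rotations, and let $\mu$ be its Haar measure.

- For arbitrary $R$, take the rotations through angles at most $\delta/2$. Then $\mu=[\delta/2-\sin(\delta/2)]/\pi\ge\delta^3/160$.
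- For $R$ axisymmetric about the pole, take the rotations that move the pole by at most $\delta/2$. Then $\mu=\sin^2(\delta/4)\ge\delta^2/17$.

The density of $\rho_1\rho_2^{-1}$, with $\rho_1,\rho_2$ independent and uniform on $\mathcal U$, is

$$w(\rho)=\mu^{-2}\,|\mathcal U\cap\rho\,\mathcal U|,\qquad w(\rho)=w(\rho^{-1})\le1/\mu.\tag{6}$$

Every rotation in the support of $w$ maps $R_t$ into $R_{t+\delta}$. In the first case it moves each point by at most $\delta$, and in the second it changes each colatitude by at most $\delta$. We define the *rotation-smoothed covariance* by

$$\hat C(u,v)=\int w(\rho)\,d(\rho u)\,d(\rho v)\,d\rho.\tag{7}$$

Almost surely $\sup_l\|\mathsf P_lz\|^2/(2l+1)<\infty$. By eq. (1), the map taking $x$ to the function $\rho\mapsto\langle z,\rho x\rangle$ is then bounded from $L^2(\Omega)$ to $L^2(SO(3))$. This defines eq. (7) for all test functions at once. For fixed $u,v$ the integral is a limit in mean of Riemann sums, so if they vanish outside $R$ it uses only the data on $R_\delta$.

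### 5.2 Relative error

**Theorem 1.** *Let $n\ge2$ and $\mu n\ge1$. There is a random variable $\varepsilon$, depending only on $z$, $n$ and $\mathcal U$, with*

$$(\mathbb E\,\varepsilon^q)^{1/q}\le c\,\frac{q+\log n}{\sqrt{\mu n}}\qquad\text{for all }q\ge1,\tag{8}$$

*such that almost surely, for every spectrum $C_l\ge0$ and every $u\in\mathcal T_n(\Omega)$,*

$$(1-\varepsilon)\,C(u,u)\le\hat C(u,u)\le(1+\varepsilon)\,C(u,u).\tag{9}$$

*In particular, the data on $R_\delta$ determine the covariance on $\mathcal T_n(R)$ to within relative error $\varepsilon$.*

Eq. (9) applies even when $u$ is chosen after inspecting the data. For any $u_\alpha\in\mathcal T_n(R)$, the multitaper-type statistic $\sum_\alpha\hat C(u_\alpha,u_\alpha)$ lies within a factor $1\pm\varepsilon$ of $\sum_lM_lC_l$, where $M_l=\sum_\alpha\|\mathsf P_lu_\alpha\|^2$. One quantile of $\varepsilon$ therefore gives confidence intervals that hold simultaneously for all such tapers and bandwidths.

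A count explains why this can happen. There are about $l^2$ functions with degrees of order $l$, but about $\delta^3l^3$ distinguishable small rotations of a typical one. For a time series the two counts are of the same order. The next lemma makes the count precise.

### 5.3 The smoothing operator

On Hilbert–Schmidt operators define

$$\mathcal AX=\int w(\rho)\,\rho X\rho^{-1}\,d\rho.$$

We have $\mathcal A=\mathcal B\mathcal B^*$, where $\mathcal BX=\mu^{-1}\int_{\mathcal U}\rho X\rho^{-1}d\rho$. Hence $0\preceq\mathcal A\preceq1$. The map $\mathcal A$ preserves symmetry and acts separately on each block $\mathsf P_lX\mathsf P_{l'}$.

**Lemma 1.** *Let $T_k$ be orthonormal symmetric operators living on $H_{\ge n}$. Let $V_k=\mathcal A^sT_k$, where $s=1/2$ or $s=1$. Then*

$$\sum_kV_k^2\preceq\eta I,\qquad\eta=\frac1{\mu n}.\tag{10}$$

*Proof.* Take a unit vector $x\in H_{\ge n}$ and an orthonormal basis $e_i$ of $H_{\ge n}$ consisting of harmonics. Bessel's inequality and $\mathcal A^{2s}\preceq\mathcal A$ give

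$$\sum_k\|V_kx\|^2=\sum_{i,k}\langle T_k,\mathcal A^s(e_ix^{\mathsf T})\rangle^2\le\sum_i\langle e_ix^{\mathsf T},\mathcal A(e_ix^{\mathsf T})\rangle=\sum_{l\ge n}\int f\chi_l\,d\rho,$$

where $f(\rho)=w(\rho)\langle x,\rho x\rangle$.

By eq. (6), $f(\rho)=\langle v,\pi(\rho)v\rangle$, where $v=\mu^{-1}1_{\mathcal U}\otimes x$ and $\pi$ is the tensor product of the left regular representation with the action on $L^2(\Omega)$. Therefore $(2l+1)\int f\chi_l\,d\rho$ is the squared norm of the projection of $v$ onto the isotypic component of degree $l$. These numbers are non-negative and sum to $\|v\|^2=1/\mu$. The displayed sum is thus at most $1/[\mu(2n+1)]$. ∎

### 5.4 Matrix-valued quadratic forms

The following argument, decoupling and then applying eq. (3) twice, is a standard device (Haagerup & Pisier 1993).

**Lemma 2.** *Let $V_k$ be finitely many symmetric Hilbert–Schmidt operators whose Gram matrix has norm at most one, and let $U_k$ be symmetric matrices. Suppose that, for some $\eta>0$ and $D\ge2$,*

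$$\sum V_k^2\preceq I,\qquad\sum\|V_k\|_F^2\le D,\qquad\sum U_k^2\preceq\eta I,\qquad\sum\|U_k\|_F^2\le\eta D.$$

*Then $X=\sum_kQ(V_k)U_k$ satisfies $(\mathbb E\|X\|^q)^{1/q}\le c\sqrt\eta\,(q+\log D)$ for all $q\ge1$.*

*Proof.* Compressing the $V_k$ preserves the hypotheses, so we may work in finite dimensions. Let $p$ be the least even integer not below $q+\log D$. If $z'$ is an independent copy of $z$, then

$$z^{\mathsf T}Vz-z'^{\mathsf T}Vz'=2g^{\mathsf T}Vg',$$

where $g,g'=(z\pm z')/\sqrt2$ are independent standard normal vectors. By Jensen's inequality,

$$\mathbb E\operatorname{tr}X^p\le2^p\,\mathbb E\operatorname{tr}\Big(\sum_k(g^{\mathsf T}V_kg')U_k\Big)^p.$$

Let $M$ be the matrix with columns $V_kg$. Given $g$, the coefficients $g^{\mathsf T}V_kg'$ are Gaussian with covariance $M^{\mathsf T}M\preceq\|M\|^2I$. Adding an independent centred Gaussian vector can only increase the expectation of a convex function. By eq. (3), the conditional expectation of the trace is therefore at most $\|M\|^p(p\eta)^{p/2}D$.

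The symmetric matrix $\begin{pmatrix}0&M\\M^{\mathsf T}&0\end{pmatrix}$ is linear in $g$. Its mean square has two diagonal blocks, $\sum V_k^2$ and the Gram matrix, so it has norm at most one and trace at most $2D$. Eq. (3) gives $\mathbb E\|M\|^p\le2Dp^{p/2}$. Altogether,

$$(\mathbb E\|X\|^p)^{1/p}\le2p\sqrt\eta\,(2D^2)^{1/p}\le c\,p\sqrt\eta.\qquad∎$$

### 5.5 Proof of Theorem 1

Define a bounded symmetric operator $K$ on $H_{\ge n}$ by

$$\langle x,(I+K)y\rangle=\int w(\rho)\,\langle z,\rho x\rangle\langle z,\rho y\rangle\,d\rho.$$

It does not involve the spectrum. Since $C^{1/2}$ commutes with rotations,

$$\hat C(u,v)=\langle C^{1/2}u,(I+K)\,C^{1/2}v\rangle.\tag{11}$$

Thus eq. (9) holds with $\varepsilon=\|K\|$. For symmetric $T$ of finite rank living on $H_{\ge n}$ we also have

$$\langle T,K\rangle=Q(\mathcal AT).\tag{12}$$

By monotone convergence, it suffices to prove eq. (8) for the compression of $K$ to the degrees below an arbitrary cutoff. Put $n_a=2^an$ and $\eta_a=1/(\mu n_a)\le1$. Split the symmetric operators on the truncated space into mutually orthogonal subspaces, the $a$th consisting of the blocks with $n_a\le\min(l,l')<2n_a$. Each subspace is invariant under $\mathcal A$.

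In the $a$th subspace choose an orthonormal eigenbasis $T_k$ of $\mathcal A$, and put $V_k=\mathcal A^{1/2}T_k$. By eq. (12), the corresponding part of $K$ is

$$K^{(a)}=\sum_kQ(V_k)V_k.$$

Lemma 1 gives $\sum V_k^2\preceq\eta_aI$. If $\Pi$ projects onto the degrees $n_a\le l<2n_a$, then

$$\sum\|V_k\|_F^2\le2\sum\|V_k\Pi\|_F^2\le6n_a^2\eta_a.$$

Lemma 2, with $U_k=V_k$ and $D=6n_a^2$, yields

$$(\mathbb E\|K^{(a)}\|^q)^{1/q}\le c\,2^{-a/2}(\mu n)^{-1/2}(q+\log n+a).$$

Summing over $a\ge0$ proves eq. (8). ∎

### 5.6 How narrow can the margin be?

For axisymmetric regions Theorem 1 gives consistency when $\delta\gg n^{-1/2}\log n$. Neither this threshold nor the rate can be improved in general, apart from the power of the logarithm.

**Theorem 2.** *Let $n$ exceed an absolute constant, let $n^{-1/2}\le\delta\le1/2$, and let $R$ be the belt $|\theta-\pi/2|\le\delta$. For any estimator $\tilde C$ based on the data on $R_\delta$, there is a spectrum with $1/2\le C_l\le3/2$ under which, with probability at least $1/2$,*

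$$\sup_{0\ne u\in\mathcal T_n(R)}\left|\frac{\tilde C(u,u)}{C(u,u)}-1\right|\ge c\,\min\left(1,\sqrt{\frac{\log n}{n\delta^2}}\right).$$

*Proof.* For $n<k\le2n$ and $0<t\le1/4$, put

$$C^{(k)}=I+t\Big(\mathsf P_k-\frac{2k+1}{2k-3}\,\mathsf P_{k-2}\Big).$$

The perturbation has kernel $t(2k+1)(4\pi)^{-1}[P_k-P_{k-2}](\mathbf r\cdot\mathbf r')$, where $P_k$ is the Legendre polynomial. Stieltjes' inequality $|P_k-P_{k-2}|\le ck^{-1/2}$ (Szegő 1975, section 7.33) bounds this kernel by $ct\sqrt n$. Its squared Hilbert–Schmidt norm on $R_\delta$ is therefore at most $ct^2n\delta^2$.

Since $\lambda-\log(1+\lambda)\le\lambda^2$ for $\lambda\ge-1/2$, the Kullback–Leibler divergence of the data from unit white noise obeys the same bound. Take $t$ to be a small absolute multiple of the minimum in the statement, so that the divergence is at most $\frac14\log n$. By Fano's inequality (Tsybakov 2009, section 2.7), any rule for identifying $k$ fails, for some $k$, with probability at least

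$$1-\frac{\frac14\log n+\log2}{\log n}\ge\frac12.$$

The function $u_k=1_R\sin^k\!\theta\,\cos k\phi$ has azimuthal order $k$. It is orthogonal to all degrees below $k$, and so belongs to $\mathcal T_n(R)$. Hence

$$C^{(k')}(u_k,u_k)=\|u_k\|^2\quad(k'<k),\qquad C^{(k)}(u_k,u_k)=(1+t\lambda_k)\|u_k\|^2,$$

where

$$\lambda_k=\int_0^\delta\cos^{2k+1}\!x\,dx\Big/\int_0^{\pi/2}\cos^{2k+1}\!x\,dx\ge c,$$

because $\delta\ge k^{-1/2}$. An estimate with relative error below $t\min_k\lambda_k/3$ would therefore identify $k$. ∎

## 6 MINIMUM-VARIANCE ESTIMATION

We now assume that the noise is white with known level $N>0$, and that $S_l=0$ for $l>L$. The numbers $S_0,\dots,S_L\ge0$ are unrestricted. A known isotropic beam can be absorbed into them. The target is a band power $\sum_lW_lS_l$, where the window $W$ is any real vector, possibly concentrated at a single degree.

### 6.1 The Fisher matrix

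For a region $B$ and $0\le n\le L$, let

$$\mathcal S_n(B)=\mathcal T_n(B)\cap\{1_Bf:f\in H_{\le L}\}.$$

The space $\mathcal S_0(B)$ is the span of the spacelimited Slepian functions. There is an orthogonal splitting

$$\mathcal T_n(B)=\mathcal S_n(B)\oplus\mathcal T_{L+1}(B).$$

On the second summand $Cu=Nu$. The data there are independent of those on the first, and their law does not depend on $S$. Thus the data on $\mathcal S_n(B)$ are sufficient for those on $\mathcal T_n(B)$.

Let $\mathbf P_l$ be the matrix of $\mathsf P_l$ in an orthonormal basis of $\mathcal S_n(B)$. The covariance and Fisher matrices are

$$\mathbf C(S)=N\mathbf I+\sum_{l=n}^LS_l\mathbf P_l,\qquad F_{ll'}=\tfrac12\operatorname{tr}(\mathbf C^{-1}\mathbf P_l\mathbf C^{-1}\mathbf P_{l'}),\quad n\le l,l'\le L.\tag{13}$$

A non-zero bandlimited function cannot vanish on $B$. Projection onto $H_{\le L}$ therefore maps $\mathcal S_0(B)$ bijectively onto $H_{\le L}$, and $\mathcal S_n(B)$ onto $H_n\oplus\dots\oplus H_L$. So the $\mathbf P_l$ are linearly independent and $F$ is invertible, however ill-conditioned it may be. We write

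$$\sigma_{n,B}^2(W)=W^{\mathsf T}F^{-1}W,\qquad\sigma_R=\sigma_{0,R}(W).$$

The quantity $\sigma_R^2$ is the Cramér–Rao bound for all the data on $R$, with every $S_l$ unknown. It is the variance of the best unbiased quadratic estimator, whose weights require the true spectrum (Tegmark 1997; Dahlen & Simons 2008).

### 6.2 Whitened coordinates

For the analysis only, we use the true covariance to set

$$\mathcal V=C^{1/2}\mathcal T_n(B),\qquad\mathcal E=C^{1/2}\mathcal S_n(B).$$

Let $\Pi$ project onto $\mathcal E$. The letter $h$ will always denote an operator $\sum_{l=n}^Lh_l\mathsf P_l$. Every such $h$ annihilates the orthogonal complement of $\mathcal E$ in $\mathcal V$, which is $\mathcal T_{L+1}(B)$. Hence

$$\langle x,\Pi h\Pi y\rangle=\langle x,hy\rangle\qquad\text{for }x,y\in\mathcal V.\tag{14}$$

Let $\mathcal M$ be the space of operators $\Pi h\Pi$, and let $\mathcal P$ be the Hilbert–Schmidt projection onto it. Under the change of variables $x=C^{1/2}u$, the form $\mathbf C(S')$ becomes $I+\Pi h\Pi$ on $\mathcal E$, with $h_l=(S_l'-S_l)/C_l$. By eq. (11), the form $\hat C$ becomes $I+\Pi K\Pi$.

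The Gram matrix of the operators $\Pi\mathsf P_l\Pi/C_l$ is $2F$. Together with eq. (14), this gives

$$\sigma_{n,B}^2(W)=2\min\big\{\|Y\|_F^2:\ Y=Y^{\mathsf T}\text{ lives on }\mathcal V,\ \langle Y,\mathsf P_l\rangle=W_lC_l\text{ for }n\le l\le L\big\},\tag{15}$$

and the minimizer belongs to $\mathcal M$.

### 6.3 Removing the low degrees

Theorem 1 obliges us to discard the degrees below $n$. One more margin compensates for this, whatever the spectrum. From now on $L\ge3$ and $2\le n\le L$, and

$$m=\lceil2\log L\rceil,\qquad l_0=12mn/\delta.$$

With $a=\delta/(2n)$, define

$$k(x)=\left[\frac{\sin(ax/2m)}{ax/2m}\right]^{2m},\qquad f(\nu)=\prod_{j=0}^{n-1}\big[1-k(\nu-j-\tfrac12)\big]\big[1-k(\nu+j+\tfrac12)\big],$$

and put $b_l=f(l+\frac12)$.

**Lemma 3.** *We have $0\le b_l\le1$, with $b_l=0$ for $l<n$ and $1-b_l^2\le4L^{-3}$ for $l\ge l_0$. For every spectrum and window,*

$$\sigma_{n,R_\delta}(b^2W)\le\sigma_{0,R}(W),\tag{16}$$

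*where $b^2W$ has entries $b_l^2W_l$.*

*Proof.* The first two assertions follow from $0\le k\le1$ and $k(0)=1$. For $l\ge l_0$, every argument of $k$ is at least $11mn/\delta\ge2em/a$. Thus $k\le e^{-2m}\le L^{-4}$ there, and $1-b_l\le2nL^{-4}$.

The function $k$ is the Fourier transform of a probability measure on $[-a,a]$. Hence $f(\nu)=\int\cos(t\nu)\,d\tau(t)$ for a finite signed measure $\tau$ on $[-\delta,\delta]$, and

$$b=\sum_lb_l\mathsf P_l=\int\cos\Big(t\sqrt{\tfrac14-\nabla^2}\Big)\,d\tau(t).$$

Solutions of $\partial_t^2u=(\nabla^2-\frac14)u$ propagate at speed at most one. So $b$ enlarges supports by at most $\delta$, as in Cheeger et al. (1982), and it maps $\mathcal T_0(R)$ into $\mathcal T_n(R_\delta)$.

Let $Y_*$ be the minimizer in eq. (15) for $(0,R,W)$. Because $b$ commutes with $C^{1/2}$, the operator $bY_*b$ is admissible for $(n,R_\delta,b^2W)$. Since $\|b\|\le1$, we have $\|bY_*b\|_F\le\|Y_*\|_F$. ∎

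### 6.4 A two-fit estimator

Let $\hat{\mathbf C}$ be the matrix of the form (7) on $\mathcal S_n(B)$. The *fit on $B$ with weight $\boldsymbol\Gamma$* is the unconstrained minimizer over $S'$ of

$$\operatorname{tr}\Big[\big(\boldsymbol\Gamma^{-1}(\mathbf C(S')-\hat{\mathbf C})\big)^2\Big].\tag{17}$$

This is a linear least-squares problem. It is the usual scoring step (Anderson 1973), with $\mathbf d\mathbf d^{\mathsf T}$ replaced by $\hat{\mathbf C}$. Our estimate is computed as follows.

1. Fit on $R_{3\delta}$ with weight $\hat{\mathbf C}$, obtaining $S^{(1)}$.
2. Fit on $R_\delta$ with weight $\mathbf C(S^{(1)})$, obtaining $S^{(2)}$.
3. Put $\hat S_l=b_l^2S_l^{(2)}$ for $n\le l\le L$, and $\hat S_l=0$ for $l<n$.

If either weight fails to be positive definite, put $\hat S=0$. The procedure uses only the data on $R_{4\delta}$, and it does not depend on the window.

**Theorem 3.** *Let*

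$$\omega=\frac{L^{3/2}\log^2L}{n^2\mu^{7/2}}.$$

*For each $0<\alpha<1$ there is a constant $c_\alpha$, depending only on $\alpha$, with the following property. Suppose that $c_\alpha\omega\le1$. Then for every region $R$, every $N>0$, all $S_0,\dots,S_L\ge0$ and every window vanishing for $l<l_0$,*

$$\sum_lW_l(\hat S_l-S_l)=Z+r,$$

*where*

$$\mathbb EZ=0,\qquad\operatorname{var}Z\le\sigma_R^2,\qquad\mathbb P\big(|r|>c_\alpha\,\omega\,\sigma_R\big)\le\alpha.$$

*The law of $Z$ is within $1$-Wasserstein distance $c\,\omega\,\sigma_R$ of the centred normal law with the same variance.*

To see that the conditions can be met, fix $0<g<1/4$ and take $n=\lceil L^{3/4+g/2}\rceil$ and $\delta=L^{-g/12}$. Then $l_0\le L^{3/4+g}$ for large $L$, and $\omega\le cL^{-g/8}\log^2L\to0$.

A small error in the weight is not by itself enough to prove the theorem. The weight is correlated with the data to which it is applied, which is a known source of bias (Altonji & Segal 1996). We nest the two regions so that the leading term of this bias vanishes exactly. The proof occupies the next three subsections.

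### 6.5 The effect of an inexact weight

In whitened coordinates let the weight be $I+\Delta$. Put

$$K_B=\Pi K\Pi,\qquad K^\perp=K_B-\mathcal PK_B,\qquad\kappa=\|K_B\|_F.$$

**Lemma 4.** *We have $\mathbb E\kappa^2\le4(L+1)/\mu$. If $\|\Delta\|\le1/8$, the fitted covariance is $I+\mathcal PK_B+\Xi$, where $\Xi\in\mathcal M$ and*

$$\|\Xi\|_F\le5\|\Delta\|\kappa,\qquad\big\|\Xi+\mathcal P(\Delta K^\perp+K^\perp\Delta)\big\|_F\le c\|\Delta\|^2\kappa.\tag{18}$$

*Proof.* Let $e_i$ be an orthonormal basis of $\mathcal E$. By eq. (12) and $\mathcal A^2\preceq\mathcal A$, followed by eqs (6) and (1),

$$\mathbb E\kappa^2\le2\sum_{i,j}\langle e_ie_j^{\mathsf T},\mathcal A(e_ie_j^{\mathsf T})\rangle=2\int w\,(\operatorname{tr}\Pi\rho)^2d\rho\le\frac2\mu\sum_l\frac{\operatorname{tr}\mathsf P_l\Pi}{2l+1}.$$

Each term with $l\le L$ is at most one. The remaining terms sum to at most $L+1$, since $\operatorname{tr}\Pi\le(L+1)^2$.

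Put $\mathcal DX=(I+\Delta)^{-1}X(I+\Delta)^{-1}$. The normal equations of eq. (17) read $\mathcal P\mathcal D(\Xi-K^\perp)=0$, or equivalently

$$\Xi=\mathcal P(\mathcal D-1)(K^\perp-\Xi).$$

Since $\|\mathcal D-1\|\le3\|\Delta\|$, the first bound follows. The second follows on inserting $(\mathcal D-1)X=-\Delta X-X\Delta+O(\|\Delta\|^2\|X\|_F)$. ∎

We write $X\prec x$ if, for each $\alpha$, the inequality $|X|\le c_\alpha x$ holds with probability at least $1-\alpha$ whenever $c_\alpha\omega\le1$. Only finitely many such statements will be combined. Set

$$\vartheta=\frac{L^{1/2}\log L}{n\mu^{3/2}},\qquad\text{so that}\qquad\sqrt\eta\,\log L\le\vartheta\le\omega=\vartheta^2\sqrt{L/\mu}.\tag{19}$$

Subscripts $1$ and $3$ will refer to the regions $R_\delta$ and $R_{3\delta}$. Theorem 1 and Lemma 4 give

$$\varepsilon\prec\sqrt\eta\,\log L,\qquad\kappa_1,\kappa_3\prec\sqrt{L/\mu}.$$

### 6.6 The first fit

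Choose an orthonormal basis $T_j=\Pi_3h^{(j)}\Pi_3$ of $\mathcal M_3$. It has at most $L$ elements. Define

$$V_j=\mathcal AT_j,\qquad U_j=\Pi_1h^{(j)}\Pi_1\in\mathcal M_1,\qquad\xi_j=\langle T_j,K\rangle=Q(V_j).$$

Let $x,y\in\mathcal E_1$, and let $\rho$ be a product of at most two rotations from the support of $w$. Then $\rho x,\rho y\in\mathcal V_3$. By eq. (14) and isotropy, $\langle\rho x,T_j\rho y\rangle=\langle x,h^{(j)}y\rangle$. Averaging over $\rho$ gives the central identity

$$\Pi_1(\mathcal AT_j)\Pi_1=\Pi_1(\mathcal A^2T_j)\Pi_1=U_j.\tag{20}$$

In particular, Lemma 1 implies

$$\sum U_j^2\preceq\Pi_1\Big(\sum V_j^2\Big)\Pi_1\preceq\eta I.\tag{21}$$

The weight in the first fit has error at most $\varepsilon$. By Lemma 4, the fitted covariance is $I+\sum_j(\xi_j+\beta_j)T_j$, where the Euclidean norm of $\beta$ satisfies

$$|\beta|\le5\varepsilon\kappa_3\prec\vartheta/\sqrt\eta.\tag{22}$$

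The error in the weight of the second fit is therefore

$$\Delta=\sum_j(\xi_j+\beta_j)U_j.$$

Lemma 2 with $D=(L+1)^2$ gives $\|\sum\xi_jU_j\|\prec\sqrt\eta\log L$. Eq. (21) and the Cauchy–Schwarz inequality give $\|\sum\beta_jU_j\|\le\sqrt\eta\,|\beta|$. Hence

$$\|\Delta\|\prec\vartheta.\tag{23}$$

For $c_\alpha$ large enough, both weight errors are at most $1/8$ on the events just used. Both weights are then positive definite, and Lemma 4 applies to both fits.

### 6.7 The second fit

Let $Y\in\mathcal M_1$ be the minimizer in eq. (15) for $(n,R_\delta,b^2W)$, and put $s=\sqrt2\,\|Y\|_F$. Lemma 3 gives $s\le\sigma_R$. If $I+X$ is the second fitted covariance, the constraints on $Y$ imply

$$\sum_lW_lb_l^2(S_l^{(2)}-S_l)=\langle Y,X\rangle.$$

Define the deterministic operators

$$G_j=(1-\mathcal P_1)(U_jY+YU_j),\qquad V_j'=\mathcal AG_j,$$

and put $\zeta_j=\langle G_j,K\rangle=Q(V_j')$. Each $G_j$ lives on $\mathcal E_1$. Lemma 4 yields

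$$\langle Y,X\rangle=\langle Y,K\rangle-\sum_j\xi_j\zeta_j-\sum_j\beta_j\zeta_j+O\big(\|\Delta\|^2\kappa_1s\big).\tag{24}$$

We estimate these terms from right to left.

*The last term.* By eqs (19) and (23), it is $\prec\omega s$.

*The third term.* By eq. (21),

$$\sum\|V_j'\|_F^2\le\sum\|G_j\|_F^2\le4\operatorname{tr}\Big(Y\sum U_j^2\,Y\Big)\le2\eta s^2.\tag{25}$$

So $|\zeta|\prec\sqrt\eta\,s$, and eq. (22) gives $\sum\beta_j\zeta_j\prec\vartheta s$.

*The second term.* This is where a bias could enter. Eq. (20) shows that its mean is zero:

$$\langle V_j,V_j'\rangle=\langle\mathcal A^2T_j,G_j\rangle=\langle U_j,G_j\rangle=0,$$

because $U_j\in\mathcal M_1$ and $G_j\perp\mathcal M_1$. The Gram matrix of the $V_j$ has norm at most one, and $\sum V_j^2\preceq I$. Each of the two squared norms on the right of eq. (4) is therefore at most $\sum\|V_j'\|_F^2$. With eq. (25) we obtain $\mathbb E(\sum\xi_j\zeta_j)^2\le112\,\eta s^2$, so this term is $\prec\sqrt\eta\,s$.

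*The leading term.* Put $Z=\langle Y,K\rangle=Q(\mathcal AY)$. It has mean zero and variance $2\|\mathcal AY\|_F^2\le s^2$. It is distributed as $\sum_i\lambda_i(\gamma_i^2-1)$, where the $\lambda_i$ are the eigenvalues of $\mathcal AY$. Lemma 1, applied to the single operator $Y/\|Y\|_F$, gives $|\lambda_i|\le\sqrt\eta\,s$.

A sum of independent centred variables $X_i$ is within Wasserstein distance $c\sum\mathbb E|X_i|^3/\sum\mathbb EX_i^2$ of the normal law with the same variance (Chen et al. 2011, chapter 4). Here that bound is at most $c\max|\lambda_i|\le c\sqrt\eta\,s$.

It remains to account for the filter. Since $W$ vanishes below $l_0$, Lemma 3 gives

$$\Big|\sum_lW_l(1-b_l^2)S_l\Big|\le8L^{-3}\sum_{l=n}^L|\langle Y,\mathsf P_l\rangle|\le8L^{-3}(L+1)\|Y\|_F\le c\,\omega s.$$

All terms other than $Z$ are thus $\prec\omega s$, and $s\le\sigma_R$. This proves Theorem 3. ∎

The proof also supplies error bars. Let $\hat s$ be $\sigma_{n,R_\delta}(b^2W)$ computed with $\mathbf C(S^{(1)})$ in eq. (13). The estimated Fisher matrix lies between $(1+\|\Delta\|)^{-2}F$ and $(1-\|\Delta\|)^{-2}F$, so $\hat s/s-1\prec\omega$. All the bounds above were obtained in terms of $s$. As $\omega\to0$, normal intervals based on $\hat s$ therefore have at least their nominal coverage in the limit, uniformly over the spectra, regions and non-zero windows of Theorem 3.

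### 6.8 What does the margin cost?

Theorem 3 compares an estimate made on $R_{4\delta}$ with the bound for $R$. In a family of growing regions, such as single or double caps, the two bounds are close for most sizes.

**Corollary.** *Fix a spectrum, a window $W\ne0$ and a number $x>0$. The set of $t\in[4\delta,\pi]$ for which $\sigma_{R_{t-4\delta}}>e^x\sigma_{R_t}$ has Lebesgue measure at most*

$$\frac{4\delta}{x}\,\log\frac{\sigma_R}{\sigma_\Omega}.$$

*For all other $t$ in that interval, and under the hypotheses of Theorem 3, the estimate for the inner region $R_{t-4\delta}$ uses only data on $R_t$ and satisfies the theorem with $e^x\sigma_{R_t}$ in place of $\sigma_R$.*

*Proof.* By eq. (15), $G(t)=\log\sigma_{R_t}$ is non-increasing. Hence

$$\int_{4\delta}^\pi[G(t-4\delta)-G(t)]\,dt\le4\delta\,[G(0)-G(\pi)],$$

and Markov's inequality applies. ∎

Writing $Y=C^{1/2}Y'C^{1/2}$ in eq. (15) shows that $\sigma_R/\sigma_\Omega$ is at most $\max_lC_l/N$ times its value for a white spectrum. Suppose that both of these grow at most polynomially in $L$. With the choices following Theorem 3 and $x=\sqrt\delta$, the estimate then attains the Cramér–Rao bound of *the observed region itself*, asymptotically, outside a set of sizes whose measure tends to zero.

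### 6.9 Limitations

The results require Gaussian isotropic data that can be integrated against rotated test functions. Pixelization and uneven noise are not treated, nor is the estimation of the lowest degrees. Theorem 3 controls the remainder in probability rather than in mean square, and it concerns the two-fit estimate rather than the exact maximizer of the likelihood.

The fits involve matrices of order up to $(L+1)^2$, so the cost of matrix inversion remains. The exponents in $\omega$ have not been optimized, and we do not claim that the bound is numerically small for any existing survey.

## 7 OVERVIEW AND CONCLUSION

Everything in this paper follows from the factorization

$$\hat C=C^{1/2}(I+K)\,C^{1/2}.$$

The left side can be computed from local data, whereas $K$ depends only on white noise and the rotations used. At high degree $K$ is small, because the dimension $2l+1$ of the representations of the rotation group grows. Apart from a logarithm, the relative error above degree $n$ is the whole-sphere sampling error $n^{-1/2}$ divided by the square root of the fraction $\mu$ of rotations that the margin allows. Theorem 2 shows that this dependence is unavoidable on a belt.

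For bandlimited signals in white noise, the same operator supplies the weights for minimum-variance estimation. At degrees above $L^\gamma$, with $\gamma>3/4$, and with a margin that vanishes as $L$ grows, the Cramér–Rao variance of any region is asymptotically attained or bettered by two linear fits. No first guess, binning, smoothness assumption or bound on the dynamic range is required.
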